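# A Short Proof of the Sentiment Restoration Bound for Tweet Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sample of Tweets should report accurately how people feel about the nouns they mention most. Suppose that every Tweet has at most $L$ words and one of three sentiments, and that $K$ Tweets are drawn uniformly with replacement. Palguna et al. gave a sample size that suffices, with high probability, to estimate within $\lambda$ the sentiment frequencies of every noun of frequency at least $\theta$. We give a short, self-contained proof of their theorem. It rests on one product of explicit weights, whose mean is computed by a difference of squares. It needs no conditioning, no quoted concentration inequality and no Taylor expansion. It bounds the failure probability by $(6L/\theta)(1-\theta\lambda^2)^K$, so a third of their sample size is enough. We also show that their second theorem, on dominant sentiments, is false as printed, and we prove a corrected form.

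## 1 Introduction

Opinion mining on Twitter is usually done on a sample, so one needs to know how large the sample must be. The main theorem of [Palguna *et al.*, 2015], their Theorem 1, answers this for the sentiments attached to frequent nouns. Its sample size does not depend on the total number of Tweets.

The theorem involves two difficulties. A sentiment frequency in the sample is a ratio whose denominator is random, and the error probability has to be exponentially small. The original proof treats these in turn, by conditioning on the denominator, quoting Chernoff's bounds and then averaging.

We treat both at once. If a true frequency $p$ is overestimated by $\lambda$, then the sample is at least as likely under the value $p+\lambda$ as under the *midpoint* $p+\lambda/2$. The ratio of these two likelihoods is a product of independent factors, one for each draw. A draw that does not mention the noun contributes $1$, and a draw that mentions it contributes at most $1-\lambda^2$ on average. Markov's inequality then finishes the argument.

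Our contributions, in the model of Section 3, are:

a) a self-contained proof of the sentiment restoration theorem at full strength;

b) a counterexample to the printed theorem on dominant sentiments, and a short proof of a corrected statement;

c) the restoration bound for sampling without replacement and for sequential sampling, obtained from the same weights.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the two theorems, and Section 5 compares proofs and sampling schemes. The proofs are in the Appendix. The proof of the main theorem is Appendix 7.1, which depends on no other result in this paper.

## 2 Related Work

The model and the theorem are due to [Palguna *et al.*, 2015], who build on the analysis of frequent itemset sampling in [Chakaravarthy *et al.*, 2009]. We keep their union bound and reprove their one-line count of frequent nouns. We know of no other published proof of their theorem. The natural way to shorten theirs is to replace the bounds of [Chernoff, 1952] by the additive bound of [Okamoto, 1959] and [Hoeffding, 1963], and we compare with that version in Section 5.1. Exponential moments also remain the usual tool for conditional frequencies with a random count, as in [Alquier and Doukhan, 2026].

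Applying Markov's inequality to a product of independent factors is the classical method of Bernstein and Chernoff, and our proof is an instance of it. Likelihood ratios are used as the factors in [Chen, 2013] and in the encoding proof presented in [Mulzer, 2018]. Four of the five proofs in Mulzer's survey give the relative entropy form of the binomial tail bound, which needs a further estimate to become quadratic in the deviation. The fifth proof, like the combinatorial proof of [Kuszmaul, 2025], gives up a constant factor in the exponent.

The midpoint is also a borrowed idea. The ratio $2q/(p+q)$ and its expectation under $p$ are standard in the study of maximum likelihood over convex families of densities; see [van de Geer, 1993], [van de Geer, 2000] and [Patilea, 2001]. Our contribution is to observe that this ratio, applied only to the Tweets containing a given noun, gives the whole restoration bound directly. The square-root weights that we use for dominant sentiments are those of the classical Bhattacharyya bound [Kailath, 1967].

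## 3 Problem Formulation

The universe $T$ consists of $N$ Tweets. Each has at most $L\ge1$ words and exactly one of three sentiments. Unless stated otherwise, the sample $S=(t_1,\dots,t_K)$ consists of $K\ge1$ independent uniform draws from $T$, counted with multiplicity. For a noun $w$ and a sentiment $s$, we write:

- $f_w$ for the fraction of Tweets in $T$ that contain $w$;
- $f_{w,s}$ for the fraction with sentiment $s$ among the Tweets in $T$ that contain $w$;
- $f^S_{w,s}$ for the corresponding fraction in $S$.

Fix $\theta,\lambda,h\in(0,1]$. A noun is *$\theta$-frequent* if $f_w\ge\theta$. Its sentiment distribution is *not restored* if $|f^S_{w,s}-f_{w,s}|>\lambda$ for some $s$. If $w$ is absent from $S$, then $f^S_{w,s}$ is undefined, and we count this as not restored too. Our bounds therefore hold under any convention for $0/0$. A *failure* occurs if the distribution of some $\theta$-frequent noun is not restored.

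## 4 Sampling for Sentiment Restoration

Put
$$\rho=1-\theta+\theta e^{-\lambda^2/3},\qquad K_0=\frac{\log\big(h\theta/(6L)\big)}{\log\rho}.$$
Theorem 1 of [Palguna *et al.*, 2015] says that failure has probability less than $h$ when $K\ge K_0$. The following statement contains it.

**Theorem 1.** *For $\theta,\lambda,h\in(0,1]$ and $K\ge1$ uniform draws with replacement,*
$$\mathbb P\{\text{failure}\}\le\frac{6L}{\theta}\,(1-\theta\lambda^2)^K .$$
*In particular, this probability is less than $h$ if $K\ge K_0$, and even if $K\ge K_0/3$.*

*Proof.* See Appendix 7.1. □

Palguna et al. also ask when the leading sentiment of a single noun $w$ stays strictly ahead in the sample. Write its three sentiment frequencies as $f_1>f_2>f_3>0$. For $j=2,3$, put
$$c_j=\frac{(f_1-f_j)^2}{2(f_1+f_j)(f_1+3f_j)},\qquad \rho_j=1-f_w(f_1+f_j)(1-e^{-c_j}).$$
Here $c_j$ is their exponent $\delta_{w,j}^2f'_{w,j}/(2+\delta_{w,j})$, simplified. Their Theorem 2 asserts that the lead is lost with probability at most $h$ when $K\ge\log(h/2)/\log\rho_3$.

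That assertion is false. Take $f_w=1$, $(f_1,f_2,f_3)=(\frac12,\frac12-\epsilon,\epsilon)$, $K=11$ and $h=\frac14$, and let $\epsilon\to0$ through positive rationals. Then $\rho_3\to(1+e^{-1/2})/2<0.81$. Since $0.81^{11}<1/8$, the hypothesis holds for small $\epsilon$. Yet the probability that the second sentiment outnumbers the first tends to $1/2$, its value for eleven fair coin tosses.

The error lies in the comparison of exponentials between their equations (8) and (9), which is reversed. The statement becomes true when $\rho_3$ is replaced by $\rho_2$.

**Theorem 2.** *Let $w$ have $f_w>0$ and sentiment frequencies $f_1>f_2>f_3>0$. In $K$ uniform draws with replacement, the probability that its first sentiment is not strictly ahead of both others is at most*
$$2\Big(1-f_w\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\Big)^K\le2\rho_2^K .$$
*In particular, it is at most $h$ if $K\ge\log(h/2)/\log\rho_2$.*

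*Proof.* See Appendix 7.2. □

## 5 Comparisons

### 5.1 Comparison with the Conditioning Proof

The original proof of Theorem 1 applies the upper-tail estimate $\exp(-\delta^2\mu/3)$ with $\delta=\lambda/f_{w,s}$. That estimate is guaranteed only for $\delta\le1$, and inequality (4) of the original paper can fail for larger $\delta$. For example, with one sampled Tweet containing $w$, $f_{w,s}=0.01$ and $\lambda=1/2$, it reads $0.01\le2e^{-25/3}$, whose right side is below $0.0005$.

Hoeffding's inequality repairs this step, so we take the repaired proof as our baseline. Both proofs end with the same union bound. They differ as follows.

| Task | Conditioning proof with Hoeffding's inequality | Appendix 7.1 |
|---|---|---|
| Random denominator | Condition on it, identify the conditional law, and average using the binomial generating function | Give weight $1$ to Tweets without $w$ |
| Exponential decay | Markov's inequality with a parameter to be optimized | Markov's inequality with fixed weights and one monotonicity check |
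| Quadratic dependence on $\lambda$ | Hoeffding's lemma, or a second-order estimate of relative entropy | A difference of squares |

The gain is in simplicity, and we do not claim the best constant. The baseline gives the base $1-\theta+\theta e^{-2\lambda^2}$, which is smaller than ours for small $\lambda$. For $L=33$ and $\theta=\lambda=h=0.1$, the original theorem asks for about 29,700 Tweets, the bound in Theorem 1 for about 9,900, and the baseline for about 5,000.

### 5.2 Comparison with Sequential Sampling

In sequential sampling, each Tweet of $T$ is kept independently with probability $\pi\in(0,1]$. Palguna et al. examine this scheme experimentally and leave its analysis for future work. Our proof uses the sampling scheme only to bound the mean of a product, so its restoration bound carries over.

**Corollary 1.** *Let $\theta,\lambda\in(0,1]$. Under sequential sampling, failure has probability at most $(6L/\theta)(1-\pi\theta\lambda^2)^N$. For $1\le K\le N$ uniform draws without replacement, it has probability at most $(6L/\theta)(1-\theta\lambda^2)^K$.*

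*Proof.* See Appendix 7.3. □

Thus an expected sample size $\pi N\ge\log\big(6L/(h\theta)\big)/(\theta\lambda^2)$ keeps the failure probability of sequential sampling at most $h$.

## 6 Conclusion

The sentiment restoration theorem follows from comparing the likelihood at $p+\lambda$ with the likelihood at $p+\lambda/2$. The midpoint makes the mean of their ratio an exact rational expression, so no approximation of the exponential or logarithm is needed to obtain the tail bound. The same weights cover two other sampling schemes, and square-root weights give a correct bound for dominant sentiments.

## 7 Appendix: Proofs

### 7.1 Proof of Theorem 1

Fix a $\theta$-frequent noun $w$, and let $W$ be the set of Tweets containing it. Let $A$ be one of six subsets of $W$: the Tweets with a given sentiment, or the Tweets without it. Put
$$p=|A|/|W|,\qquad r=p+\lambda/2,\qquad q=p+\lambda .$$
Let $a$ and $b$ count the draws in $A$ and in $W\setminus A$, and let $E$ be the event $a\ge q(a+b)$. If the distribution of $w$ is not restored, then $E$ occurs for one of the six sets. Indeed, underestimating a sentiment means overestimating its complement, and an absent noun has $a=b=0$.

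We choose weights $g\ge0$ on $T$, equal to $1$ outside $W$, such that $g$ has mean at most $1-\lambda^2$ on $W$ and $Z=\prod_i g(t_i)\ge1$ on $E$. If $q>1$, then $E$ means that no draw lies in $W$, and $g=0$ on $W$ works. Otherwise $0<r<q\le1$, and we take
$$g=\frac qr\ \text{ on }A,\qquad g=\frac{1-q}{1-r}\ \text{ on }W\setminus A .$$
Then $Z=\phi(q)/\phi(r)$, where $\phi(x)=x^a(1-x)^b$ and $0^0=1$. For $0<x<1$, the derivative $\phi'(x)$ has the sign of $a-(a+b)x$. So on $E$ the function $\phi$ is nondecreasing on $[0,q]$, and $Z\ge1$. Since $p$ and $q$ equal $r\mp\lambda/2$, the mean of $g$ on $W$ is
$$\frac{pq}{r}+\frac{(1-p)(1-q)}{1-r}
=\frac{r^2-\lambda^2/4}{r}+\frac{(1-r)^2-\lambda^2/4}{1-r}
=1-\frac{\lambda^2}{4r(1-r)}\le1-\lambda^2 .$$

The mean $\bar g$ of $g$ on $T$ is therefore at most $1-f_w\lambda^2\le1-\theta\lambda^2$. By independence,
$$\mathbb P(E)\le\mathbb E Z=\bar g^{\,K}\le(1-\theta\lambda^2)^K. \tag{1}$$
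Each Tweet contains at most $L$ nouns, so $\sum_w f_w\le L$, and at most $L/\theta$ nouns are $\theta$-frequent. Summing (1) over at most $6L/\theta$ pairs $(w,A)$ proves the bound.

Finally, $1-\theta\lambda^2\le(1-\theta\lambda^2/3)^3<\rho^3$, by Bernoulli's inequality and $1-x<e^{-x}$ for $x>0$. For $K\ge K_0/3$, the bound is thus less than $(6L/\theta)\rho^{K_0}=h$. □

### 7.2 Proof of Theorem 2

Fix $j\in\{2,3\}$. Among the Tweets containing $w$, give weight $\sqrt{f_1/f_j}>1$ to those with sentiment $j$, and the reciprocal weight to those with sentiment $1$. Give all other Tweets weight $1$. If sentiment $j$ is drawn with $w$ at least as often as sentiment $1$, then the product of the sampled weights is at least $1$. The mean weight on $T$ is
$$1-f_w\big(f_1+f_j-2\sqrt{f_1f_j}\big)\le1-f_w\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .$$
Arguing as in (1) and summing over $j$ gives the first bound. The second follows from
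$$(f_1+f_2)(1-e^{-c_2})\le\frac{(f_1-f_2)^2}{2(f_1+3f_2)}\le\frac{(f_1-f_2)^2}{(\sqrt{f_1}+\sqrt{f_2})^2}=\big(\sqrt{f_1}-\sqrt{f_2}\big)^2,$$
where we used $1-e^{-c}\le c$ and $(\sqrt{f_1}+\sqrt{f_2})^2\le2(f_1+f_2)$. □

### 7.3 Proof of Corollary 1

Use the weights of Appendix 7.1, and let $Z$ be their product over the sample. Only the estimate of $\mathbb EZ$ in (1) changes. For sequential sampling, independence and the arithmetic–geometric mean inequality give
$$\mathbb EZ=\prod_{t\in T}\big(1-\pi+\pi g(t)\big)\le(1-\pi+\pi\bar g)^N\le(1-\pi\theta\lambda^2)^N .$$
Without replacement, we use Maclaurin's inequality [Hardy *et al.*, 1952]. It states that for $N$ nonnegative numbers with mean $\bar g$, the average of their products over all $K$-element index sets is at most $\bar g^{\,K}$. Hence $\mathbb EZ\le(1-\theta\lambda^2)^K$. The same union bound finishes both cases. □

## References

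[Alquier and Doukhan, 2026] P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

[Chakaravarthy *et al.*, 2009] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, pages 276–283, 2009.

[Chen, 2013] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

[Chernoff, 1952] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[Hardy *et al.*, 1952] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Kailath, 1967] T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15(1):52–60, 1967.

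[Kuszmaul, 2025] W. Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

[Mulzer, 2018] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[Okamoto, 1959] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[Palguna *et al.*, 2015] D. Palguna, V. Joshi, V. Chakaravarthy, R. Kothari, and L. V. Subramaniam. Analysis of sampling algorithms for Twitter. In *IJCAI*, pages 967–973, 2015.

[Patilea, 2001] V. Patilea. Convex models, MLE and misspecification. *Annals of Statistics*, 29(1):94–123, 2001.

[van de Geer, 1993] S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21(1):14–44, 1993.

[van de Geer, 2000] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
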